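# Losing the O(1/N) Gap to Many Budgets: A Phase Transition in Random Average-Reward Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weakly-coupled Markov decision processes (WCMDPs) with $N$ identical arms, $K$ per-step budgets, and the average-reward criterion. Hong, Zhang, Xie, Chen, and Wang recently showed that the linear programming (LP) bound can be approached within $O(1/N)$ if the instance is non-degenerate and locally stable. For restless bandits, which have one budget, experiments suggest that well-mixing instances are almost always locally stable. In this paper, we show that this fails with many budgets, and we locate the transition. We draw Gaussian rewards and costs on any rapidly mixing kernel whose transitions spread over about $b$ states. When $K$ is small compared with the number of states, the gap to the LP bound is $O(1/N)$ with probability $\Psi(K/2b)+o(1)$, and is otherwise $\Theta(1/\sqrt N)$, up to an event of vanishing probability. The function $\Psi$ does not depend on the kernel. It is a hole probability of an explicit random entire function, and it decreases from $1$ to $0$.

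## I. Introduction

### A. Motivation

In a WCMDP, $N$ arms evolve independently given their actions, and the actions must respect several budgets at every step. Policies are usually evaluated against an LP relaxation that imposes the budgets only on average. Under an aperiodic unichain condition, the gap to this bound is $O(1/\sqrt N)$ [2]. Hong, Zhang, Xie, Chen, and Wang [1] improve it to $O(1/N)$, with multiple budgets and state-dependent costs, by also assuming non-degeneracy and *local stability*.

The reach of this improvement depends on how often local stability holds. The available evidence is numerical and concerns restless bandits (RBs). Gast, Gaujal, and Yan [3] sampled $10^7$ dense seven-state RBs, and all of them passed a test that includes stability. Hong, Xie, Chen, and Wang [4] found unstable examples to be common for sparse kernels. These experiments suggest that instability is a symptom of poor mixing.

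State-dependent costs raise a new question: **how many budgets can a well-mixing system carry and remain locally stable?** If costs depend only on the action, non-degeneracy bounds the number of tight budgets by the number of actions. In the model of [1], that number can grow with the state space.

This paper answers the question for Gaussian rewards and costs. The threshold is the *branching number* $b$ of the kernel, which is the effective number of successors of a state-action pair.

- If $K\ll b$, the $O(1/N)$ theorem of [1] applies with high probability.
- If $K\gg b$, then with high probability every policy stays $\Omega(1/\sqrt N)$ below the LP bound. This happens even though all nontrivial eigenvalues of every single-armed policy tend to zero.
- If $K$ is of order $b$, we obtain the limiting probability.

To our knowledge, no earlier work determines the probability of local stability with multiple budgets.

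### B. Technical insight

A policy that keeps $k$ budgets tight must cancel each cost fluctuation by switching arms between actions. This requires inverting a $k\times k$ matrix of cost differences, whose smallest singular value is of order $k^{-1/2}$. Each switch changes the arm's expected cost at the next step by order $b^{-1/2}$. A correction therefore causes a further correction, with gain of order $\sqrt{k/b}$.

The difficulty in making this rigorous is that the LP chooses the tight budgets and the actions after seeing the costs. We compute the resulting bias exactly. Apart from one combination of the budgets, the costs remain Gaussian, subject to a linear condition and reweighted by a squared determinant. We show that the exceptional combination is negligible. The reweighting is not negligible, and it shapes the limit law.

### C. Additional related work

For RBs, the $\Omega(1/\sqrt N)$ lower bound under local instability is due to Hong, Xie, Chen, and Wang [5]. Lemma 7 is a version of it for several budgets and positive kernels.

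Stability thresholds for large random systems go back to May [6]. Here the relevant matrix is not sampled directly, since it comes from solving a random LP. We express its eigenvalues as zeros of a transfer determinant, which is the standard description of zero dynamics in linear control.

Our treatment of tight budgets uses the sign-invariance idea from the average-case analysis of LPs [7]. The reweighted Gaussian matrices that arise form the induced Ginibre ensemble of Fischmann et al. [8]. Krishnapur [9] studies zeros of determinants of Gaussian analytic matrices. Our convergence argument uses orthogonality of principal minors, as in [10], and the hard-edge limit of Ramírez and Rider [11].

## II. Problem formulation

We use the model of [1]. Each of $N$ arms has state space $[S]$ and actions $\{0,1,\dots,A\}$, where $A\ge2$ is fixed. There are $K$ cost functions $c_j(s,a)\in[0,1]$, with $c_j(s,0)=0$. At each step, the total type-$j$ cost may not exceed $\alpha_jN$. We write $R^*(N)$ for the optimal long-run average reward per arm. All statements hold for any initial states.

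**Random instances.** We call $1,\dots,A$ the *working* actions and set $n=SA$. Their kernel $P(s,a,s')$ is deterministic. Let $r\in\mathbb R^{1\times n}$ and $G\in\mathbb R^{K\times n}$ have independent standard normal entries. A working pair earns $r(s,a)$, and
$$c_j(s,a)=\tfrac12+\sigma G_j(s,a),\qquad \alpha_j=\tfrac12 .$$
Thus costs fluctuate around a nominal level, and each budget equals that level.

Action $0$ is a fallback with uniform transitions and reward $-L$. After the draw, we fix $\sigma>0$ small enough that the costs lie in $[0,1]$. We also fix $L$ large enough that the LP avoids action $0$, as in Lemma 2(ii). The results do not depend on these choices.

**Notation.** Distributions are column vectors, and linear functionals are row vectors. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{pr}_E$ for orthogonal projection onto $E$. The variable $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$. Empty determinants equal $1$. Define $S\times n$ matrices by
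$$(My)(s)=\sum_a y(s,a),\qquad (Py)(s')=\sum_{s,a}P(s,a,s')y(s,a),\qquad \bar P=P-\tfrac1S\mathbf 1\mathbf 1^\top .$$
Orders in $N$ refer to a fixed instance. The notation $o(1)$ refers to $S\to\infty$.

### A. LP relaxation and assumptions

The LP relaxation maximizes reward over stationary state-action frequencies that meet the budgets. Its value is $R^{\rm rel}$, and we study
$$\mathrm{gap}(N)=R^{\rm rel}-R^*(N).$$
Restricted to working actions, the LP is
$$\max\{ry:\ y\in\mathcal Y,\ Gy\le0\},\qquad \mathcal Y=\{y\ge0:\ My=Py,\ \mathbf 1^\top y=1\}. \tag{1}$$

**Assumption 1 (Rapid mixing).** All entries of $P$ are positive, and $\epsilon:=\|\bar P\|\to0$.

**Assumption 2 (Branching number).** There is $b=b_S$ such that $\max P(s,a,s')=O(1/b)$ and, uniformly in $s$ and $a\ne a'$,
$$\|P(s,a,\cdot)-P(s,a',\cdot)\|^2=(2+o(1))/b .$$

For example, each pair may move to one of $b$ randomly chosen successors, where $\log S\ll b\ll S$, with a small probability of a uniform restart. Appendix A verifies this example and a dense one. Throughout, $S$ is large enough that $\epsilon$ is small.

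## III. The stability determinant and its limit

### A. The stability determinant

Since $P>0$, the faces $F_B$ of $\mathcal Y$ correspond to sets $B$ of working pairs that contain at least one pair for each state. Let $|B|=S+k$.

Let $U$ be an $n\times k$ matrix whose columns form an orthonormal basis of $\{v\in\mathbb R^B:Mv=0\}$. Let $\Pi$ be the $n\times S$ matrix that spreads the mass of each state uniformly over its pairs in $B$. Then $M\Pi=I$, $U^\top\Pi=0$, and $\|\Pi\|\le1$. For $|z|\le4$, put
$$J=\Pi\bar P,\qquad V(z)=(I-zJ)^{-1}U,\qquad \tau_B=\|JU\|_F^2 .$$
A vector $v\in\mathbb C^B$ lies in the range of $V(z)$ exactly when $M(v-zJv)=0$. Since $\mathbf 1^\top\bar P=0$, this gives
$$\operatorname{range}V(z)=\{v\in\mathbb C^B:\ \mathbf 1^\top v=0,\ Mv=zPv\}. \tag{2}$$
In particular, the real range $E$ of $V(1)$ is the direction space of $F_B$, which has dimension $k$.

Suppose the LP solution $y^*$ has support $B$ and a set $\mathcal K^*$ of exactly $k$ tight budgets. The assumptions of [1] then take the following form.

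- The aperiodic unichain condition holds because $P>0$.
- Non-degeneracy says that $G_{\mathcal K^*}U$ is invertible. Each zero-sum $x\in\mathbb R^S$ then determines a unique $v(x)\in\mathbb R^B$ with $Mv(x)=x$ and $G_{\mathcal K^*}v(x)=0$.
- Local stability says that $\Phi:x\mapsto Pv(x)$ has spectral radius $\rho(\Phi)<1$. The matrix called $\Phi$ in [1] has the same nonzero eigenvalues as this map.

We use two known bounds. The first condition alone gives $\mathrm{gap}(N)=O(1/\sqrt N)$ [2]. All three together give $\mathrm{gap}(N)=O(1/N)$ [1, Theorem 1].

**Lemma 1 (Stability determinant).** *Under non-degeneracy, $\rho(\Phi)<1$ if and only if $\det G_{\mathcal K^*}V(z)$ has no zero in $|z|\le1$. Also, $\rho(\Phi)>1$ if and only if it has a zero in $|z|<1$.*

*Proof.* The point $z=0$ is not a zero. For $z\ne0$, the number $1/z$ is an eigenvalue exactly when some nonzero $v\in\mathbb C^B$ satisfies $\mathbf 1^\top v=0$, $Mv=zPv$, and $G_{\mathcal K^*}v=0$. Now apply (2). ∎

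### B. The limit function

Call a random real $k\times k$ matrix $W$ *induced* if its density is proportional to $(\det W)^2e^{-\|W\|_F^2/2}$. Then $W^\top W$ is Wishart with $k+2$ degrees of freedom.

Let $d^{(k)}_1\ge d^{(k)}_2\ge\cdots$ be the singular values of $W^{-1}/\sqrt k$. By [11, Theorem 1], with $\beta=1$ and $a=2$, their finite-dimensional distributions converge as $k\to\infty$ to those of a positive random sequence $d=(d_i)_{i\ge1}$.

Let $(\Gamma_{ij})_{i,j\ge1}$ be independent standard normals, independent of $d$. With $\mathbb D_t=\{w\in\mathbb C:|w-t|\le t\}$, define
$$\zeta(w)=\lim_{m\to\infty}\det\big(I_m+w\,(d_i\Gamma_{ij})_{i,j\le m}\big),\qquad \Psi(\tau)=\mathbb P\big(\zeta\text{ has no zero in }\mathbb D_{\sqrt\tau}\big).$$

**Proposition 1 (Properties of $\Psi$).** *Almost surely, $\zeta$ is entire. For each $t>0$, it almost surely has no zero on $\partial\mathbb D_t$. The function $\Psi$ is continuous and nonincreasing, with $\Psi(0)=1$ and $\Psi(\infty)=0$. Moreover,*
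$$1-\Psi(\tau)\ \ge\ \tfrac12\,\mathbb P(\chi_3^2\le4\tau), \tag{3}$$
*and both sides are asymptotic to $\frac43\sqrt{2/\pi}\;\tau^{3/2}$ as $\tau\to0$.*

The proof is in Appendix B.

## IV. Gap to the LP bound

**Theorem 1 (Phase transition in the number of budgets).** *There is $c_A>0$ with the following property. Suppose Assumptions 1 and 2 hold and $1\le K\le c_AS$. With probability $1-o(1)$, the LP solution is unique and non-degenerate, and one of the following holds:*

- *(S) $\rho(\Phi)<1$ and $\mathrm{gap}(N)=O(1/N)$;*
- *(U) $\rho(\Phi)>1$ and $\mathrm{gap}(N)=\Theta(1/\sqrt N)$.*

*If $K=o(S)$, then*
$$\mathbb P(\mathrm S)=\Psi\Big(\frac K{2b}\Big)+o(1). \tag{4}$$
*In the whole range,*
$$\Psi\Big(\frac K{2b}\Big)-o(1)\le\mathbb P(\mathrm S)\le\Psi\Big(\frac K{2Ab}\Big)+o(1). \tag{5}$$
*In particular, $\mathbb P(\mathrm S)\to1$ if and only if $K/b\to0$, and $\mathbb P(\mathrm U)\to1$ if $K/b\to\infty$.*

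Suppose $K=o(S)$ and $K/b\to x$. By Proposition 1, the limiting probability of instability behaves like $\frac{2}{3\sqrt\pi}x^{3/2}$ for small $x$, and it exceeds $0.21$ at $x=1$.

The theorem concerns distance to the LP bound, which is the quantity bounded in [1]. In case (U), it does not exclude efficient policies that are much closer to $R^*(N)$.

## V. Analysis of the phase transition

This section states the intermediate lemmas and derives Theorem 1 from them. Lemma 6 is proved in Appendix A, Lemma 5 in Appendix B, and the others in Appendix C. All $o(1)$ terms are uniform over sets of budgets and supports.

### A. Proof outline

#### 1) Reduction to equality constraints

For $\mathcal K\subseteq[K]$, let $\mathrm{LP}_{\mathcal K}$ maximize $ry$ over $y\in\mathcal Y$ subject only to $G_{\mathcal K}y=0$. Let $\hat G$ be $G$ with the row $r$ appended. Call an event *sign-invariant* if negating rows of $G$ preserves it.

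**Lemma 2 (Tight budgets).** *There is a sign-invariant event $\mathcal G$, of probability $1-o(1)$, on which the following hold.*

*(i) Each $\mathrm{LP}_{\mathcal K}$ has a unique solution $y_{\mathcal K}$. Its support has size $S+|\mathcal K|$, and $G_{\mathcal K}V(0)$ and $G_{\mathcal K}V(1)$ are invertible.*

*(ii) For all large $L$, the LP relaxation has a unique solution and a strictly complementary dual solution. The solution is $y_{\mathcal K^*}$, where $\mathcal K^*$ is its set of tight budgets.*

*(iii) If $q=\nu\hat G$ for a unit vector $\nu$, and $y$ maximizes $q$ over $\mathcal Y$, then $\|q\|\le24\sqrt A\;qy/\|y\|$.*

*Furthermore, every sign-invariant event $\mathcal A\subseteq\mathcal G$ satisfies*
$$\mathbb P(\mathcal A,\ \mathcal K^*=\mathcal K)=2^{-K}\,\mathbb P(\mathcal A). \tag{6}$$

#### 2) The law of the costs at the optimum

Fix $\mathcal K$ of size $k\ge1$, and work on the event that $\mathrm{LP}_{\mathcal K}$ is feasible. Let $y$, $B$, and $\lambda$ be its solution, support, and multiplier, so that $(r-\lambda G_{\mathcal K})|_E=0$.

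Multiply $G_{\mathcal K}$ on the left by an orthogonal matrix, depending only on $\lambda$, so that its first row becomes $g=\lambda G_{\mathcal K}/\|\lambda\|$. Call the remaining rows $G'$. Let $\mathcal F$ be the $\sigma$-field generated by $(B,y,\lambda,r,g)$, and let $E_1=E\cap\ker g$. Finally, write
$$V(z)=V(1)+(z-1)D(z),\qquad D(z)=(I-zJ)^{-1}(I-J)^{-1}JU .$$

**Lemma 3 (Selection bias).** *(i) Given $\mathcal F$, the law of $G'$ is that of $k-1$ independent standard Gaussian rows in $y^\perp$, reweighted by $\det(G'|_{E_1})^2$.*

*(ii) For each $\eta>0$ there is $\Lambda=\Lambda(\eta,A)$ such that, with probability at least $1-\eta-o(1)$,*
$$\sup_{|z|\le4}\|gD(z)\|\le\Lambda\epsilon\,\|gV(1)\|. \tag{7}$$

#### 3) Passing to the limit

**Lemma 4 (Normal form).** *Fix $\Lambda$, and condition on a value of $\mathcal F$ satisfying (7). For large $S$, the zeros of $\det G_{\mathcal K}V(z)$ in $|z|\le4$ have the law of the zeros of*
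$$\det\big(I+W^{-1}\Xi\,T(z)\big).$$
*Here $W$ is induced of size $k-1$, $\Xi$ is an independent $(k-1)\times n$ standard Gaussian matrix, and $T$ is deterministic and analytic. For some real matrix $T_0$ and a constant $C=C(\Lambda,A)$,*
$$\|T(z)-(1-z)T_0\|_F\le C\epsilon\,|1-z|\,(1+\sqrt{\tau_B}),\qquad \|T_0\|\le\epsilon,\qquad \big|\|T_0\|_F^2-\tau_B\big|\le\epsilon^2 .$$

**Lemma 5 (Universality).** *Consider a sequence of induced matrices $W$, independent standard Gaussian matrices $\Xi$, and deterministic analytic matrices $T(w)$ on $|w|<R$, of any compatible sizes. Suppose there are real matrices $T_0$ with*
$$\sup_{|w|<R}\|T(w)-wT_0\|_F\to0,\qquad\|T_0\|\to0,\qquad\|T_0\|_F\to t<\infty .$$
*Then $\det(I+W^{-1}\Xi T(w))$ converges in law to $\zeta(tw)$, locally uniformly on $|w|<R$.*

**Lemma 6 (Feedback strength).** *If $|B|=S+k$, then*
$$(1-o(1))\frac k{Ab}\le\tau_B\le(1+o(1))\frac kb .$$
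*If $k\le K=o(S)$, then $\tau_B=(1+o(1))k/b$.*

#### 4) From instability to the gap

**Lemma 7 (Lower bound).** *On $\mathcal G$, if $\rho(\Phi)>1$, then $\mathrm{gap}(N)=\Omega(1/\sqrt N)$.*

#### 5) Proof of Theorem 1

Let $\mathcal S_{\mathcal K}$ be the event that $\mathrm{LP}_{\mathcal K}$ is feasible and its determinant $\det G_{\mathcal K}V(z)$ has no zero in $|z|\le1$. Let $\mathcal U_{\mathcal K}$ be the event that it is feasible and the determinant has a zero in $|z|<1$. We claim that, uniformly over values of $\mathcal F$ satisfying (7),
$$\mathbb P(\mathcal S_{\mathcal K}\mid\mathcal F)=\Psi(\tau_B)+o(1),\qquad \mathbb P(\mathcal U_{\mathcal K}\mid\mathcal F)=1-\Psi(\tau_B)+o(1). \tag{8}$$
It suffices to check this along sequences with $\sqrt{\tau_B}\to t\in[0,\infty]$.

If $t<\infty$, put $w=1-z$ and take $R=3$. Lemmas 4 and 5 give the limit $\zeta(tw)$, and the unit disc becomes $\mathbb D_1$. The limit has no zero on the boundary, by Proposition 1. Hurwitz's theorem therefore gives (8).

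If $t=\infty$, put $w=\sqrt{\tau_B}\,(1-z)$. The same lemmas give the limit $\zeta(w)$ on every bounded set. The unit disc becomes $\mathbb D_{\sqrt{\tau_B}}$, which eventually contains each fixed $\mathbb D_u$. Hence $\liminf\mathbb P(\mathcal U_{\mathcal K}\mid\mathcal F)\ge1-\Psi(u^2)$. Letting $u\to\infty$ proves (8).

Now average (8), using Lemma 3(ii) with $\eta\to0$. The case $\mathcal K=\emptyset$ is trivial, since then the determinant is $1$ and $\tau_B=0$. The events $\mathcal S_{\mathcal K}$ and $\mathcal U_{\mathcal K}$ are sign-invariant. Lemma 1 and (6) thus give
$$\mathbb P(\mathcal G,\ \rho(\Phi)<1)=2^{-K}\sum_{\mathcal K}\mathbb E\big[\mathbf 1_{\mathcal G}\,\Psi(\tau_{B(\mathcal K)})\big]+o(1),\qquad \mathbb P(\mathcal G,\ \rho(\Phi)=1)=o(1),$$
where $B(\mathcal K)$ is the support of $y_{\mathcal K}$.

In this average, $|\mathcal K|$ is $\mathrm{Binomial}(K,\frac12)$. Along subsequences with $K\to\infty$, we have $|\mathcal K|/K\to\frac12$ in probability. Then (4) and (5) follow from Lemma 6, since $\Psi$ is monotone and continuous on $[0,\infty]$. Along subsequences with $K$ bounded, all their terms tend to $1$, because the assumptions force $1/b\le(1+o(1))\epsilon^2\to0$.

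The orders of the gap follow from Lemma 7 and the two bounds quoted in Section III. The last assertion follows from (5) and Proposition 1. ∎

## Appendix A. Auxiliary facts about the assumptions

### A. Two families of kernels

The following kernels, drawn independently of $(r,G)$, satisfy both assumptions with probability $1-o(1)$.

*Sparse kernels.* Let $\log S\ll b\ll S$. Each working pair independently picks a uniform $b$-subset of states. It moves uniformly within that subset, except for a uniform restart with positive probability $o(1)$. Two subsets share at least $\gamma b$ states with probability at most $(eb/\gamma S)^{\gamma b}$. A union bound gives Assumption 2.

*Dense kernels.* Each working pair normalizes $S$ independent $\mathrm{Uniform}[0,1]$ weights. Hoeffding's inequality gives Assumption 2 with $b=3S$. We may condition each weight sum to exceed $S/4$, since this fails with exponentially small probability.

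In both cases, the columns $x$ of $\bar P$ are independent, have exchangeable zero-sum coordinates, and satisfy $\|x\|^2=O(1/b)$. Hence $\|\sum\mathbb E xx^\top\|=O(1/b)$. The matrix Chernoff bound [12] gives $\epsilon^2=O((\log S)/b)$ with high probability.

### B. Proof of Lemma 6

Choose each column $u$ of $U$ to be supported on a single state $s$. Since $\sum_au_a=0$ and $\|u\|=1$,
$$\|\bar Pu\|^2=\|Pu\|^2=-\tfrac12\sum_{a\ne a'}u_au_{a'}\|P(s,a,\cdot)-P(s,a',\cdot)\|^2=\frac{1+o(1)}b .$$
If state $s$ has $n_s\le A$ pairs in $B$, then $\|\Pi x\|^2=\sum_sx(s)^2/n_s$. This proves the first claim.

The set $Z=\{s:n_s\ge2\}$ has at most $k$ elements. By Bessel's inequality and the two assumptions,
$$\|PU\|_F^2-\tau_B\le\sum_{s,s'\in Z}\sum_aP(s,a,s')^2\le O(1/b)\Big(\frac{Ak^2}S+\epsilon\sqrt A\,k\Big).$$
This is $o(k/b)$ when $k\le K=o(S)$. ∎

## Appendix B. General lemmas on random determinants

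### A. Moment bounds and construction of $\zeta$

Let $W$ be induced of size $k$, and write $f_T=\det(I+W^{-1}\Xi T)$. For a standard Gaussian matrix $H$ with $k$ rows, Cauchy–Binet gives
$$\mathbb E[\det(HX)\det(HY)]=k!\det(X^\top Y).$$
The density factor $(\det W)^2/k!$ cancels the denominators in $f_T\overline{f_{T'}}$. Taking $H=[W,\Xi]$ under the standard Gaussian law therefore gives
$$\mathbb E\,f_T\overline{f_{T'}}=\det(I+T'^*T). \tag{9}$$

Let $\mathcal E_j$ be the $j$th elementary symmetric function of the numbers $(d_i^{(k)})^2$. We claim that
$$\mathbb E\,\mathcal E_j\le\frac1{(j!)^2},\qquad \mathbb E\sum_{i>m}(d_i^{(k)})^2\le\frac1{m+1}. \tag{10}$$

For the first bound, take $T=T'=xI$ in (9) and expand in principal minors, in the singular bases of $W$. This gives $\sum_jx^{2j}k^jj!\,\mathbb E\mathcal E_j=(1+x^2)^k$, and we compare coefficients.

For the second, append $m$ standard Gaussian rows to $W$. The new Gram matrix is Wishart with $k+2+m$ degrees of freedom, so its inverse has expected trace $k/(m+1)$. By interlacing, this trace is at least $k\sum_{i>m}(d_i^{(k)})^2$.

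By Fatou's lemma, (10) also holds for $d$.

Now let $\Gamma$ be any array that is independent of $d$, is invariant in law under negating rows, and satisfies $\mathbb E(\det\Gamma_{II})^2\le|I|!\,u^{2|I|}$ for a constant $u$. Given $d$, the terms of
$$\det\big(I+w\operatorname{diag}(d)\Gamma\big)=\sum_Iw^{|I|}\Big(\prod_{i\in I}d_i\Big)\det\Gamma_{II} \tag{11}$$
are orthogonal. For $|w|\le R$, any subsum over sets $I\not\subseteq[m]$ has conditional second moment at most
$$\Big(\sum_{i>m}d_i^2\Big)\sum_{j\ge1}(Ru)^{2j}j!\,\mathcal E_{j-1}. \tag{12}$$
By (10), the first factor tends to zero in mean and the second has bounded mean. Cauchy's formula then shows that such subsums tend to zero in probability as $m\to\infty$, locally uniformly in $w$. The same holds for $d^{(k)}$, uniformly in $k$.

For standard Gaussian $\Gamma$, the coefficient of $w^j$ in the $m$th truncation is a martingale in $m$, with second moment at most $1/j!$. Doob's inequality gives almost sure, locally uniform convergence to an entire function
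$$\zeta(w)=1+\sum_{j\ge1}a_jw^j,\qquad a_j\in\mathbb R,\qquad \mathbb Ea_j^2\le1/j! . \tag{13}$$

### B. Proof of Lemma 5

The map $X\mapsto\det(I+X)$ is Lipschitz on bounded sets in trace norm, uniformly in the dimension. Hence (9) gives $\sup_w\mathbb E|f_{T(w)}-f_{wT_0}|^2\to0$. By Cauchy's formula, we may replace $T(w)$ by $wT_0$. If $t=0$, the same argument gives the limit $1$. Otherwise $k\to\infty$, because $\|T_0\|_F^2\le k\|T_0\|^2$.

Write $W^{-1}=\sqrt k\,O_1\operatorname{diag}(d^{(k)})O_2^\top$, with independent Haar orthogonal factors. Then $f_{wT_0}$ has the form (11), with $d^{(k)}$ and the array
$$\Gamma^{(k)}=\sqrt k\,O_2^\top\Xi T_0O_1 .$$
Put $\Sigma=T_0^\top T_0$. Given $O_1$, the rows of $\Gamma^{(k)}$ are independent centered Gaussians with covariance $kO_1^\top\Sigma O_1$.

For a uniform unit vector $o$, the variable $ko^\top\Sigma o$ has mean $\operatorname{tr}\Sigma\to t^2$. Its variance is at most $2\|\Sigma\|_F^2\le2\|T_0\|^2\|T_0\|_F^2\to0$. By polarization, each fixed corner of the covariance tends to $t^2I$ in probability. Each fixed truncation of (11) therefore converges in law to the corresponding truncation of $\zeta(tw)$.

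For $|I|=j$, exchangeability and Maclaurin's inequality give
$$\mathbb E(\det\Gamma^{(k)}_{II})^2=j!\;\mathbb E\det(kO_1^\top\Sigma O_1)_{II}\le j!\,(\operatorname{tr}\Sigma)^j .$$
Thus (12) makes the truncation error uniformly small. ∎

### C. Proof of Proposition 1

**No zeros on a fixed circle.** Let $\zeta^{(m)}$ be defined like $\zeta$, using only indices at least $m$. Then
$$\zeta^{(m)}(w)=h(w)+wd_m\Gamma_{mm}\,\zeta^{(m+1)}(w),$$
where $h(0)=1$, and $(h,d_m,\zeta^{(m+1)})$ is independent of $\Gamma_{mm}$.

The meromorphic function $h/(wd_m\zeta^{(m+1)})$ has a simple pole at $0$ with real residue. Since $\partial\mathbb D_t$ is tangent to the imaginary axis at $0$, its imaginary part is unbounded on that circle. By analyticity, it takes only finitely many real values there. Almost surely, $-\Gamma_{mm}$ is none of them.

Consequently, every zero of $\zeta^{(m)}$ on the circle is almost surely a zero of $\zeta^{(m+1)}$. But (12) shows that $\zeta^{(m)}\to1$ locally uniformly in probability. So $\zeta=\zeta^{(1)}$ almost surely has no zero on the circle.

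The discs $\mathbb D_t$ are nested and $\zeta(0)=1$. Hence $\Psi$ is nonincreasing and continuous, with $\Psi(0)=1$.

**The limit at infinity.** Let $\mathcal A$ be the event that $\zeta>0$ on $(0,\infty)$, so that $\Psi(\infty)\le\mathbb P(\mathcal A)$. Let $\mathcal H_m$ be generated by $d$ and the first $m-1$ rows of $\Gamma$. For $x>0$, the substitution
$$\Gamma_{m,\cdot}\mapsto-\Gamma_{m,\cdot}-\frac2{xd_m}e_m^\top$$
negates $\zeta(x)$. It changes the law given $\mathcal H_m$ by at most $1/(xd_m)$ in total variation. Letting $x\to\infty$ gives $\mathbb P(\mathcal A\mid\mathcal H_m)\le\frac12$ for every $m$. Lévy's zero-one law yields $\mathbb P(\mathcal A)=0$.

**An exact sign formula.** We show that
$$\mathbb P(\zeta(x)<0)=\tfrac12\,\mathbb P(\chi_3\le x),\qquad x>0. \tag{14}$$
Under $\mathbb E_0$, let $W$ and $\Xi$ be independent $k\times k$ standard Gaussian matrices. Put $H_\theta=W\cos\theta+\Xi\sin\theta$ and
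$$\psi(\theta)=\mathbb E_0\big[\det W\,|\det W|\operatorname{sgn}\det H_\theta\big]/k! .$$
For induced $W$, this is the mean sign of $\det(I+\tan\theta\,W^{-1}\Xi)$. Also $\psi(0)=1$ and $\psi(\pi/2)=0$.

The sign of $\det H_\theta$ changes at the zeros of the Gaussian field $(\theta,v)\mapsto H_\theta v$, where $v$ is a unit vector. At a zero with $v=e_1$, the Jacobian of this field is
$$\det[\xi,H_\theta e_2,\dots,H_\theta e_k]=\partial_\theta\det H_\theta,\qquad \xi=\partial_\theta H_\theta e_1 .$$
The weighted Kac–Rice formula [13, Chapter 6] and rotation invariance give, for a constant $c_k$,
$$\psi'(\theta)=c_k\,\mathbb E_0\big[\det W\,|\det W|\,\det[\xi,H_\theta e_2,\dots,H_\theta e_k]\ \big|\ H_\theta e_1=0\big].$$
Under this conditioning, $\xi$ is standard Gaussian and $We_1=-\xi\sin\theta$. Averaging over the last $k-1$ columns of $\Xi$ replaces each $H_\theta e_j$ by $We_j\cos\theta$. Hence $-\psi'(\theta)$ is proportional to $\sin^2\theta\cos^{k-1}\theta$.

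The boundary values now give $1-\psi(\theta)=\mathbb P(\chi_3/\chi_k\le\tan\theta)$, with independent chi variables. Take $\tan\theta=x/\sqrt k$ and apply Lemma 5 with $T_0=I/\sqrt k$. Since $\zeta(x)\ne0$ almost surely, (14) follows. Taking $x=2\sqrt\tau$ proves (3).

**Small $\tau$.** Let $t=\sqrt\tau$, fix $0<\eta\le\frac13$, and put $t'=t(1+\eta)/(1-\eta)$. By (13), outside an event of probability $O(t^4/\eta^2)$ we have $|\zeta(w)-1-a_1w|<\eta$ on $|w|\le4t$. In that case, a zero in $\mathbb D_t$ forces $2ta_1<-(1-\eta)$, and hence $\zeta(2t')<0$. Therefore
$$1-\Psi(\tau)\le\tfrac12\mathbb P(\chi_3\le2t')+O(t^4/\eta^2).$$
Use $\mathbb P(\chi_3\le x)\sim\sqrt{2/\pi}\,x^3/3$, and let $t\to0$ and then $\eta\to0$. ∎

## Appendix C. Detailed proofs for the random WCMDP

### A. Proof of Lemma 2

**A uniform estimate.** Every $y\in\mathcal Y$ satisfies $My=\mathbf 1/S+\bar Py$ and $\|y\|\le\|My\|$. Hence
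$$\|y\|\le2/\sqrt S,\qquad \|My-\mathbf 1/S\|\le2\epsilon/\sqrt S .$$
The function $m(q)=S^{-1}\sum_s\max_aq(s,a)$ is $S^{-1/2}$-Lipschitz. For standard Gaussian $q$, its mean is at least $1/\sqrt\pi>\frac12$. Thus $\mathbb P(m(q)<\frac12)\le e^{-cS}$ for an absolute constant $c>0$.

With probability $1-o(1)$, we have $\|\hat G\|\le3\sqrt n$. The unit sphere of $\mathbb R^{K+1}$ has a net of mesh $1/(24\sqrt A)$ with at most $(1+48\sqrt A)^{K+1}$ points. If $c_A$ is small, a union bound shows that with probability $1-o(1)$,
$$\|\hat G\|\le3\sqrt n\qquad\text{and}\qquad m(\nu\hat G)\ge\tfrac38\ \text{ for all unit }\nu .$$
Let $\mathcal G$ be this event, with the sign-invariant null sets described below removed.

For $q=\nu\hat G$, consider the policy that maximizes $q(s,\cdot)$ in each state. Its frequency vector shows that
$$\max_{y\in\mathcal Y}qy\ge\tfrac38-6\sqrt A\,\epsilon\ge\tfrac14 .$$
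This proves (iii). By separation, it also gives $0\in\hat G\mathcal Y$, so every $\mathrm{LP}_{\mathcal K}$ is feasible.

**General position.** The following hold almost surely for every feasible $\mathrm{LP}_{\mathcal K}$, with $k=|\mathcal K|$. The matrix $G_{\mathcal K}$ is injective on the linear span of each face of dimension below $k$, so these faces contain no feasible point. The optimum is a unique vertex of the feasible set, and therefore lies in the relative interior of a $k$-face $F_B$. For every $k$-face, the Gaussian matrices $G_{\mathcal K}V(0)$ and $G_{\mathcal K}V(1)$ are invertible. This proves (i).

The multiplier is determined by $r|_E=\lambda G_{\mathcal K}|_E$. For a fixed face and given $G$, each entry of $\lambda$ is a nonzero linear form in $r$. So is $(r-\lambda G_{\mathcal K})(y'-y_{\mathcal K})$, for each vertex $y'$ of $\mathcal Y$ outside $F_B$. Almost surely, none of these forms vanishes, and $G_jy_{\mathcal K}\ne0$ for all $j\notin\mathcal K$. In particular, $r-\lambda G_{\mathcal K}$ is maximized over $\mathcal Y$ exactly on $F_B$, so all reduced costs outside $B$ are positive.

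**Signs.** The solution of (1) has tight set $\mathcal K$ exactly when $\lambda_j>0$ for $j\in\mathcal K$ and $G_jy_{\mathcal K}<0$ for $j\notin\mathcal K$. In that case it equals $y_{\mathcal K}$ and is unique. Negating row $j$ preserves $y_{\mathcal K}$ and reverses only the $j$th of these conditions. Exactly one of the $2^K$ sign patterns satisfies all of them, which proves (6).

Finally, rescale the budget multipliers by $1/\sigma$. For large $L$, the resulting dual solution assigns positive reduced cost to every pair $(s,0)$. This proves (ii). ∎

### B. Proof of Lemma 3

Write $G$ for $G_{\mathcal K}$ and $\hat y=y/\|y\|$. For $v=\mathrm{pr}_Ey$, equation (2) gives $\|Mv\|\le\epsilon\|y\|$. Since $\|My\|\ge\|y\|$ and $\|M\|=\sqrt A$,
$$1-\|\mathrm{pr}_E\hat y\|^2\ge\frac{(1-\epsilon)^2}A\ge\frac1{2A}. \tag{15}$$

**The joint law.** Fix $B$. Write $y=y_0+v$, where $v\in E$ and $y_0$ is the point of the affine hull of $F_B$ nearest the origin. The equations determining $y$ and $\lambda$ are
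$$Gy_0=-G|_E\,v,\qquad r|_E=\lambda\,G|_E .$$
For fixed $G|_E$, they define a linear change of variables from $(Gy_0,r|_E)$ to $(v,\lambda)$, with Jacobian $\det(G|_E)^2$. On the event that $B$ is the optimal support, $(y,\lambda,r,G)$ therefore has the law
$$\mathbf 1_{\rm opt}\;\det(G|_E)^2\;\delta(Gy)\;\delta\big((r-\lambda G)|_E\big)\;\varphi(r,G).$$
Here $\varphi$ is the standard Gaussian density and $\delta$ is the Dirac measure. The indicator requires that $y$ lie in the relative interior of $F_B$ and maximize $r-\lambda G$ over $\mathcal Y$.

With $\ell=\|\lambda\|$, make the orthogonal substitution
$$q=\frac{r-\ell g}{\sqrt{1+\ell^2}},\qquad \xi=\frac{\ell r+g}{\sqrt{1+\ell^2}},\qquad\text{so that}\qquad p:=\xi-\ell q=\sqrt{1+\ell^2}\;g .$$
The indicator depends only on $(y,q)$, and $\det(G|_E)^2=\|g|_E\|^2\det(G'|_{E_1})^2$. The law becomes
$$\mathbf 1_{\rm opt}\,(1+\ell^2)^{-\frac{k+1}2}\,\|\xi|_E\|^2\,\det(G'|_{E_1})^2\;\delta(G'y)\,\delta(py)\,\delta(q|_E)\;\varphi(q,\xi,G'). \tag{16}$$
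The factors involving $G'$ give (i).

**The exceptional row.** Condition on $(B,y,q)$ and put $\beta=q\hat y$. By Lemma 2(iii), we may assume $\|q\|\le24\sqrt A\,\beta$, losing probability $o(1)$. Let $\perp$ denote projection onto $y^\perp$. The constraint $py=0$ gives
$$\xi=\xi^\perp+\ell\beta\,\hat y^\top,\qquad p=\xi^\perp-\ell q^\perp .$$

Define a reference law $\mathbb P_0$ under which $\xi^\perp$ is standard Gaussian in $y^\perp$. Under $\mathbb P_0$, let $\lambda$ be independent of $\xi^\perp$, with density proportional to $(1+\ell^2)^{-(k+1)/2}e^{-\beta^2\ell^2/2}$. Integrating $G'$ out of (16) shows that the true conditional law is $\mathbb P_0$ reweighted by
$$\omega=\|\xi|_E\|^2\big(1-\|\mathrm{pr}_{E_1}\hat y\|^2\big).$$

Under $\mathbb P_0$, the variable $\beta\ell$ is stochastically dominated by $\chi_k$, because the extra density factor decreases in $\ell$. Given $\lambda$, the vector $\xi|_E$ is Gaussian with covariance between $I/(2A)$ and $I$, by (15). Hence $\mathbb E_0\omega\ge k/(4A^2)$ and $\mathbb E_0\omega^2\le48k^2$. By Cauchy–Schwarz, the true conditional probability of any event is at most $28A^2\,\mathbb P_0(\cdot)^{1/2}$. It therefore suffices to prove (ii) under $\mathbb P_0$.

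We have $p|_E=\xi|_E$ and $\|pV(1)\|\ge\frac12\|p|_E\|$. Anderson's inequality gives
$$\mathbb P_0\big(\|\xi|_E\|\le x\sqrt k\big)\le\mathbb P\big(\chi_k\le x\sqrt{2Ak}\big),$$
which tends to zero as $x\to0$, uniformly in $k$. On the other hand, $D(z)=\sum_{j\ge0}z^jJ^{j+1}V(1)$, so
$$\mathbb E_0\sup_{|z|\le4}\|pD(z)\|\le\sum_{j\ge0}4^j\|J^{j+1}V(1)\|_F+O(\epsilon)\,\mathbb E_0[\ell\|q\|]=O(\epsilon\sqrt k).$$
Markov's inequality now gives (7), since $p$ is a multiple of $g$. ∎

### C. Proof of Lemma 4

Constants in this proof depend only on $\Lambda$ and $A$. All bounds hold on $|z|\le4$, and we write $\tau=\tau_B$.

**Eliminating the exceptional row.** Rescale $g$ so that $gV(1)=e^\top$ is a unit vector. Let $Q$ be a $k\times(k-1)$ isometry onto $e^\perp$. By (7), $gV(z)e=1+O(\epsilon)$ does not vanish. Taking a Schur complement shows that $\det G_{\mathcal K}V(z)$ has the same zeros as $\det G'V_1(z)$, where
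$$V_1(z)=V(1)Q+(z-1)D_1(z),\qquad D_1(z)=D(z)Q-\frac{V(z)e\;gD(z)Q}{gV(z)e}.$$
The range of $V_1(1)$ is $E_1$. The last term of $D_1$ has rank at most one and norm $O(\epsilon)$, by (7). Also $\|D(z)-JU\|_F=O(\epsilon\sqrt\tau)$. Thus
$$\|D_1(z)\|=O(\epsilon),\qquad\|D_1(z)-JUQ\|_F=O\big(\epsilon(1+\sqrt\tau)\big). \tag{17}$$

**Separating the reweighted block.** Let $O_1$ be an isometry from $\mathbb R^{k-1}$ onto the projection of $E_1$ to $y^\perp$. Let $\mathrm{pr}_\perp$ project onto $(E_1+\mathbb Ry)^\perp$. By Lemma 3(i), we may write
$$G'=WO_1^\top+\Xi\,\mathrm{pr}_\perp ,$$
with $W$ induced and $\Xi$ an independent standard Gaussian matrix.

Put $\Theta(z)=O_1^\top V_1(z)$, choosing $O_1$ so that $\Theta(1)$ is symmetric positive definite. With $a=V_1(1)^\top\hat y$, we have $\Theta(1)^2=I-aa^\top+O(\epsilon)$ in operator norm. By (15), $\|a\|^2\le1-1/(3A)$. Hence $\Theta(z)$ is invertible and
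$$\Theta(z)^{-1}=(I-aa^\top)^{-1/2}+O(\epsilon). \tag{18}$$
Since $\mathrm{pr}_\perp V_1(1)=0$,
$$G'V_1(z)=W\big(I+W^{-1}\Xi T(z)\big)\Theta(z),\qquad T(z)=(z-1)\,\mathrm{pr}_\perp D_1(z)\,\Theta(z)^{-1}.$$

**Estimating $T$.** Take $T_0=-JUQ$. Then $\|T_0\|\le\epsilon$ and $\tau-\|T_0\|_F^2=\|JUe\|^2\le\epsilon^2$.

By (18), $\Theta^{-1}-I$ is a bounded matrix of rank at most one, plus a matrix of norm $O(\epsilon)$. The operator $I-\mathrm{pr}_\perp$ is a rank-one projection plus $\mathrm{pr}_{E_1}$. The latter has norm $O(\epsilon)$ on the range of $\Pi$, because $U^\top\Pi=0$ and $\|V(1)-U\|=O(\epsilon)$. That range contains the columns of $T_0$.

Multiplying $T_0$ by a bounded rank-one matrix gives Frobenius norm $O(\epsilon)$. Multiplying it by a matrix of norm $O(\epsilon)$ gives Frobenius norm $O(\epsilon\sqrt\tau)$. Therefore
$$\|\mathrm{pr}_\perp T_0\Theta(z)^{-1}-T_0\|_F=O\big(\epsilon(1+\sqrt\tau)\big).$$
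Together with (17), this proves the bound on $T(z)$. ∎

### D. Proof of Lemma 7

Constants here depend on the instance but not on $N$. Take an optimal stationary policy for the $N$-armed system, run from the limit of its time-averaged state distributions. Let $Y$ be the empirical state-action distribution, including action $0$. Let $X$ and $X'$ be the current and next empirical state distributions, which have the same law.

By Lemma 2(ii), the LP has multipliers $\lambda_j>0$ for $j\in\mathcal K^*$ and reduced costs $\kappa(s,a)>0$ outside $B$. Since $\mathbb EY$ satisfies flow balance, duality gives $\mathrm{gap}(N)=\mathbb E\Delta$, where
$$\Delta=\sum_{(s,a)\notin B}\kappa(s,a)Y(s,a)+\sum_{j\in\mathcal K^*}\lambda_j(\alpha_j-c_jY).$$
Every term is nonnegative, because the budgets hold at each step.

Let $\mu^*=My^*$. By non-degeneracy, $Y$ is a linear function of its entries outside $B$, its costs of the types in $\mathcal K^*$, and $X$. It follows that $\|Y-y^*-v(X-\mu^*)\|\le C\Delta$, and hence
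$$\big\|\mathbb E[X'-\mu^*\mid Y]-\Phi(X-\mu^*)\big\|\le C\Delta .$$

Choose a nonzero complex linear functional $\phi$ on zero-sum vectors with $\phi\Phi=\varrho\phi$ and $|\varrho|>1$. Put $Z=\phi(X-\mu^*)$ and $Z'=\phi(X'-\mu^*)$. Jensen's inequality gives $\mathbb E|Z'|\ge|\varrho|\,\mathbb E|Z|-C\,\mathbb E\Delta$. By stationarity,
$$(|\varrho|-1)\,\mathbb E|Z'|\le C\,\mathrm{gap}(N). \tag{19}$$

Given $Y$, the variable $\tilde Z=Z'-\mathbb E[Z'\mid Y]$ is distributed as an average of $N$ independent, bounded, centered variables. Their variances are bounded below, because all transitions are positive and $s\mapsto\phi(e_s-\mu^*)$ is not constant. Thus $\mathbb E|\tilde Z|^2\ge c/N$ and $\mathbb E|\tilde Z|^4\le C/N^2$. By Hölder's inequality,
$$2\,\mathbb E|Z'|\ge\mathbb E|\tilde Z|\ge\frac{(\mathbb E|\tilde Z|^2)^{3/2}}{(\mathbb E|\tilde Z|^4)^{1/2}}\ge\frac{c'}{\sqrt N}.$$
Substituting this into (19) completes the proof. ∎
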